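# On the Price of Convexity for Robust Individualized Decision Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** An individualized decision rule (IDR) can be evaluated by the conditional value at risk (CVaR) of the outcomes it produces in the population. Qi, Pang and Liu obtained a Fisher consistent method for this criterion from a non-convex surrogate with one score function and one scalar cutoff. We determine how much is lost when the surrogate must be convex. Consider two treatments, an infinite covariate space, outcomes in $[0,1]$ and a tail level $0<\gamma<1$. A jointly convex surrogate may use $k$ score functions, any finite number of scalar nuisance parameters, any convex penalty and any link. We prove that the smallest worst-case regret that remains after its population objective is minimized is of order $(1-\gamma)/k^2$, with absolute constants in both directions. Hence no convex surrogate with finitely many scores is Fisher consistent. If the outcome has $N+1$ prescribed levels, exactly $N$ scores are needed for consistency. The lower bound extends to two-sided truncated means.

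**Keywords and Phrases:** Conditional value at risk; Convex surrogates; Fisher consistency; Individualized decision rules; Lower bounds

## 1 Introduction

Many methods for individualized decision making share one design. A score function $f$ is fitted by minimizing a surrogate loss, and an individual with covariates $x$ receives the treatment $\operatorname{sign}(f(x))$. When the goal is the expected outcome, the loss can be chosen convex without changing the optimal rule (Zhao et al., 2012). The fitting problem can then be solved globally.

The expected outcome says little about the individuals who fare worst. Qi, Pang and Liu (2023), abbreviated QPL below, proposed to maximize the average of the lowest fraction $\gamma$ of the outcomes. By the formula of Rockafellar and Uryasev (2000), their problem is

$$
\max_{d}\ \max_{\alpha\in\mathbb R}\ \Big\{\alpha-\frac1\gamma \mathbf E\big[(\alpha-R(d))_+\big]\Big\},\tag{1}
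$$

where $R(d)$ is the outcome under the IDR $d$. QPL optimize a smooth bounded surrogate over one score $f$ and the cutoff $\alpha$. Their Theorems 4.1 and 4.2 give Fisher consistency and a linear excess value bound. The surrogate is not convex, however. Their statistical guarantees concern its global optimum, while their algorithm seeks a stationary point.

It is natural to ask for the same two theorems with a convex surrogate. For a fixed cutoff, (1) is a mean problem for the outcome $\min(R,\alpha)$, and a convex loss with one score suffices. Only one scalar separates the two problems, so one might hope to restore convexity by reparametrizing it or by adding more scalars. We show that this is impossible, and we find the order of the regret that convexity forces.

### 1.1 Related Literature

Cui et al. (2024) carried the surrogate approach of QPL over to censored outcomes. Fan, Qi and Xu (2025) studied (1) with debiased scores and used derivative-free optimization. Qi et al. (2019) let the cutoff depend on the covariates, and Fang, Chen and Liu (2026) evaluate conditional risk criteria by estimating whole conditional distributions. For such conditional criteria, the best treatment at $x$ depends only on the outcome distributions at $x$. In (1) it depends on the entire population through the shared cutoff.

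In the machine learning literature, Ramaswamy and Agarwal (2016) and Finocchiaro, Frongillo and Waggoner (2021) bounded the dimension of exactly consistent convex surrogates from below. Their key observation is that a minimizer survives any perturbation of the distribution that is orthogonal to suitable subgradients. Our Lemma S.1 is a version of that argument. Their targets are properties of a single conditional distribution, and their bounds do not quantify the regret when the dimension is too small. Guarantees for inconsistent surrogates were given by Struminsky, Lacoste-Julien and Osokin (2018) and, for the Jaccard loss, by Zhang (2026). For multi-stage regimes, Laha et al. (2025) proved the inconsistency of a structured class of smooth concave surrogates.

The best upper bound for our problem that we can extract from earlier work comes from linear approximation. Gopalan et al. (2024) showed that convex Lipschitz functions on $[0,1]$ can be uniformly approximated by $k$ fixed functions with error $k^{-3/2}$, up to logarithms; see also the width estimates of Kashin (1977). Regressing these functions of the outcome on the covariates gives a convex surrogate for (1) with that regret, for fixed $\gamma$. We know of no earlier lower bound for convex surrogates of (1).

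### 1.2 Main Contributions and Outline

Our results concern population objectives, two treatments and outcomes in $[0,1]$. First, every convex surrogate with $k$ scores has worst-case regret at least $(1-\gamma)/(1024k^2)$, whatever its finite number of nuisance parameters. Second, we construct a convex surrogate with regret at most $10^4(1-\gamma)/k^2$. The order is therefore exact in both $k$ and $\gamma$, and it improves on $k^{-3/2}$. Third, for an outcome with $N+1$ prescribed levels, the least number of scores that allows Fisher consistency is $N$.

Section 2 defines the class of surrogates. Section 3 constructs a difficult population and two convex surrogates. Section 4 states the main theorems, and Section 5 discusses extensions. All proofs are in the supplementary material at the end.

## 2 Convex Surrogates for the CVaR Criterion

### 2.1 Notation and Basic Settings

The covariate $X$ takes values in an infinite Borel set $\mathcal X\subseteq\mathbb R^p$. The treatment $A$ is uniform on $\mathcal A=\{-1,1\}$ and independent of $(X,R(1),R(-1))$. The potential outcomes lie in $[0,1]$, and we observe $R=R(A)$. Let $\mathcal P$ be the class of all resulting laws $P$ of $(X,A,R)$, and let $P_X$ be the law of $X$. Any known propensity score $\pi$ bounded away from zero reduces to this design after multiplying the loss by $1/\{2\pi(a\mid x)\}$.

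Fix $0<\gamma<1$. An IDR is a measurable map $d:\mathcal X\to\mathcal A$. Define

$$
\mu_a(x,\alpha)=\mathbf E[(\alpha-R)_+\mid X=x,A=a],\qquad
M(d,\alpha)=\alpha-\frac1\gamma\mathbf E[\mu_{d(X)}(X,\alpha)].
$$

The criterion of QPL is $M(d)=\max_\alpha M(d,\alpha)$. The maximum is attained in $[0,1]$, at any $\gamma$-quantile of $R(d)$. Maximizing over $d$ first gives the *profile*

$$
G(\alpha)=\max_d M(d,\alpha)=\alpha-\frac1\gamma\mathbf E\big[\min_a\mu_a(X,\alpha)\big].
$$

The optimal value is $M^*=\max_{\alpha\in[0,1]}G(\alpha)$, and the regret is $\operatorname{Reg}_P(d)=M^*-M(d)$.

### 2.2 Convex Surrogates and Regret Floors

**Definition 2.1.** A *convex surrogate with $k\ge1$ scores* consists of:

- (a) an integer $q\ge0$ and a nonempty convex set $\mathcal W$ of pairs $w=(f,\theta)$, where $f:\mathcal X\to\mathbb R^k$ is measurable and $\theta\in\mathbb R^q$;
- (b) a measurable loss $L(x,a,r;u,\theta)\in[0,\infty]$ that is jointly convex in $(u,\theta)$ and finite at $(f(x),\theta)$ for every $(f,\theta)\in\mathcal W$;
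- (c) a convex penalty $J:\mathcal W\to[0,\infty)$;
- (d) a link $\Psi$, which is an arbitrary map sending $(w,P_X)$ to an IDR.

Its objective and its excess are

$$
O_P(w)=\mathbf E[L(X,A,R;f(X),\theta)]+J(w),\qquad \mathcal E_P(w)=O_P(w)-\inf_{\mathcal W}O_P .
$$

The loss may depend on $x$ and need not be smooth or attain its minimum. The link may inspect the whole function $f$ and the covariate distribution.

**Definition 2.2.** The *regret floor* of a surrogate on $\mathcal Q\subseteq\mathcal P$ is the supremum of

$$
\limsup_{n\to\infty}\operatorname{Reg}_P\big(\Psi(w_n,P_X)\big)
$$

over all $P\in\mathcal Q$ and all minimizing sequences $(w_n)$ of $O_P$. The surrogate is *Fisher consistent* on $\mathcal Q$ if its floor is zero. Let $\rho_k(\gamma)$ be the infimum of the floor on $\mathcal P$ over all convex surrogates with $k$ scores.

An excess value bound $\operatorname{Reg}_P\le\zeta_P(\mathcal E_P)+\rho$, with $\zeta_P(t)\to0$ as $t\to0$, implies that the floor is at most $\rho$. In particular, Theorem 4.2 of QPL shows that a non-convex surrogate with $k=q=1$ has floor zero.

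## 3 Constructions

### 3.1 A Population with a Flat Profile

Fix outcome levels $\mathcal R=\{0=r_0<r_1<\dots<r_N=1\}$ with smallest gap $\Delta$. Let $\mathcal P(\mathcal R)$ consist of the laws in $\mathcal P$ with $R\in\mathcal R$. Set

$$
\omega=\gamma(1-\gamma)r_1,\qquad \omega_i=\frac{\omega\, r_i}{(N+1)r_1}\quad(1\le i\le N),
$$

$$
\omega_-=\gamma-\frac{\omega}{N+1}-\sum_{i=1}^N\omega_i,\qquad \omega_+=1-\gamma-\frac{N\omega}{N+1}.
$$

For an integer $T\ge1$, we define a population on $T+N+2$ distinct covariate values, in three groups.

1. The values $x_1,\dots,x_T$ have mass $\omega/T$ each. At these values both potential outcomes are uniform on $\mathcal R$.
2. For each $1\le i\le N$, one value has mass $\omega_i$. There $R(1)=r_1$, while $R(-1)$ equals $1$ with probability $r_1/r_i$ and $0$ otherwise.
3. Two values have masses $\omega_-$ and $\omega_+$. Their outcomes are $0$ and $1$, respectively, under both treatments.

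**Proposition 3.1.** *These masses define a law in $\mathcal P(\mathcal R)$. With $G_0=r_1\sum_{i=1}^N\omega_i/\gamma$, its profile satisfies $G\le G_0$ on $[0,1]$ and $G=G_0$ on $[r_1,1]$.*

Each member of the second group chooses between a sure outcome and a lottery, and the better choice switches at the cutoff $r_i$. These switches cancel the curvature of the profile caused by the first group. All $N$ positive levels are then optimal cutoffs, so a treatment effect in the first group matters at whichever level it appears.

### 3.2 A Linear Surrogate

Fix cutoffs $\alpha_1,\dots,\alpha_k\in[0,1]$. Let $\mathcal W$ consist of all $(f,\theta)$ with $\theta$ in the probability simplex of $\mathbb R^k$ and $|f_j|\le\theta_j$ for every $j$. Take $J=0$ and

$$
L(a,r;u,\theta)=1+\sum_{j=1}^k\Big\{\frac{(\theta_j+au_j)(\alpha_j-r)_+}{\gamma}-\theta_j\alpha_j\Big\},\tag{2}
$$

with $L=\infty$ outside these constraints. The link returns $\operatorname{sign}(f_j)$ for an index $j$ maximizing $\theta_j$, where $\operatorname{sign}(0)=1$. This is the disjunctive formulation (Balas, 1985) of a choice among $k$ fixed-cutoff problems.

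### 3.3 An Adaptive Surrogate

To reach the optimal order on all of $\mathcal P$, we let later scores probe the outcome distribution at places selected by earlier scores. The next proposition turns such a sequential procedure into one convex loss. It uses geometrically decreasing weights, a familiar device in hierarchical minimization (e.g., Attouch, 1996).

List the scores and nuisance parameters in a single sequence $w_1,\dots,w_\nu$. Let $\mathcal W$ consist of all choices with values in $[0,1]$. For a function $V_j(a,r;w_1,\dots,w_j)$, write $\bar V_j$ for the conditional mean of $V_j(A,R;w_1,\dots,w_j)$ given $X$ if $w_j$ is a score, and for its mean if $w_j$ is a nuisance parameter. Scores are evaluated at $X$.

**Proposition 3.2.** *Suppose each $V_j$ is continuous on $\mathcal A\times[0,1]\times[0,1]^j$ and nondecreasing in $w_j$. For every $\delta>0$ there is a convex loss, with $J=0$, such that the following holds for every $P\in\mathcal P$. The objective has a minimizer $w^*$, all minimizing sequences converge to $w^*$ in $L^2(P_X)$, and at $w^*$, almost surely,*

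$$
\bar V_j\le\delta\ \text{ if }w_j^*>0,\qquad \bar V_j\ge-\delta\ \text{ if }w_j^*<1.\tag{3}
$$

A useful special case is $V_j=w_j-Y$, where $Y$ is a continuous function of $(A,R)$ and earlier coordinates whose (conditional) mean lies in $[0,1]$. By (3), $w_j^*$ is then within $\delta$ of that mean. We say that $w_j$ *records* it.

Fix an integer $K\ge4$ and put

$$
\sigma=\min(\gamma,1-\gamma),\qquad \varepsilon=K^{-2},\qquad \delta=\sigma\varepsilon/4 .
$$

Let $\xi_0(r,t)=(t-r)_+$ if $\gamma\le1/2$, and $\xi_0(r,t)=\max(1-r,t)$ if $\gamma>1/2$. For $t\in[0,1]$ define

$$
\xi(r,t)=\frac1{\sigma\varepsilon}\int_{t-\sigma\varepsilon}^{t}\xi_0(r,s)\,ds,\qquad
c_a(x,t)=\mathbf E[I_a\,\xi(R,t)\mid X=x],\qquad m=\min_a c_a,
$$

where $I_a=2\,\mathbb I(A=a)$. The function $\xi$ takes values in $[0,1]$ and is convex, nondecreasing and $1$-Lipschitz in $t$. Its derivative $\partial_t\xi$ is jointly continuous. The coordinates are introduced in four steps.

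**Step 1: a scale for each individual.** Write $\tilde m(x,s)$ for the smaller of two scores that record $c_1(x,s)$ and $c_{-1}(x,s)$. Let $\chi$ equal $1$ on $[0,2\sigma]$, equal $0$ on $[3\sigma,\infty)$, and be linear in between. Start with $\tilde m(x,0)$ and $\tau_0=0$. For $i=1,\dots,K$, introduce $\tilde m(x,\tau_{i-1}+2^{-i})$ and a nuisance parameter $\theta_i$ that records

$$
\mathbf E\big[\{\tilde m(X,\tau_{i-1}+2^{-i})-\tilde m(X,0)\}_+\big],
$$

and put $\tau_i=\tau_{i-1}+2^{-i}\chi(\theta_i)$. Finally introduce $\tilde m(x,\tau_K)$ and put

$$
b(x)=\sigma+\{\tilde m(x,\tau_K)-\tilde m(x,0)\}_+ .
$$

**Step 2: knots.** For each treatment $a$, introduce $3K$ scores, called knots. With $s$ denoting the new coordinate, their functions $V$ are

$$
s+I_a\frac{\xi(R,s)-\xi(R,0)}{b}-\frac jK,\qquad 1\le j\le 2K+1,\tag{4}
$$

$$
I_a\Big(1-\frac jK\Big)\frac{\partial_t\xi(R,s)}{b}-\frac jK,\qquad 1\le j\le K-1.\tag{5}
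$$

The constants $0$ and $1$ are also counted as knots. The two families space the knots by length and by slope along the graph of $c_a/b$, in the spirit of the approximation of convex bodies by Dudley (1974).

**Step 3: interpolation.** For each knot $s_j$ of treatment $a$, let a score $v_j$ record $c_a(x,s_j)$. Define

$$
\hat c_a(x,t)=\min_{\beta}\Big\{\sum_j\beta_jv_j+\Big(t-\sum_j\beta_js_j\Big)_+\Big\},\tag{6}
$$

where $\beta$ ranges over probability vectors. This function is Lipschitz in the scores. It lies in $[0,1]$ because $1$ is a knot.

**Step 4: the cutoff and the link.** For each $t\in\{0,\varepsilon,2\varepsilon,\dots,1\}$, let a nuisance parameter $\vartheta_t$ record $\mathbf E[\min_a\hat c_a(X,t)]$. The link selects $\hat t$ minimizing $\vartheta_t-\sigma t$ and assigns a treatment minimizing $\hat c_a(x,\hat t)$. Ties are broken in a fixed order.

All the functions $V$ above satisfy the hypotheses of Proposition 3.2. The resulting *adaptive surrogate* has

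$$
2(K+2)+6K+2(3K+2)=14K+8
$$

scores and $K^2+K+1$ nuisance parameters. Its link uses only $f(x)$ and the nuisance parameters.

## 4 Analysis of Regret Floors

### 4.1 Fisher Consistency

We first show that a convex surrogate with too few scores must overlook a perturbation of the population in Section 3.1.

**Theorem 4.1.** *Let $1\le k<N$. For every convex surrogate with $k$ scores and $q$ nuisance parameters, there are a law $P'\in\mathcal P(\mathcal R)$ with $2q+N+3$ covariate values and a minimizing sequence $(w_n)$ of $O_{P'}$ such that, for all $n$,*

$$
\operatorname{Reg}_{P'}\big(\Psi(w_n,P'_X)\big)\ \ge\ \frac{(1-\gamma)\,r_1\Delta\,(N-k)}{32N(N+1)}.
$$

*If $O_{P'}$ has a minimizer, the sequence can be taken constant.*

The bound does not involve $q$. Already for an outcome with three levels, no convex loss with one score is Fisher consistent, however the cutoff is parametrized. When minimizers exist, the proof applies to any rule for choosing among them that depends only on the set of minimizers and on $P_X$.

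### 4.2 Excess Value Bound

The linear surrogate satisfies a bound of the type obtained by QPL, with an additional term for the grid of cutoffs.

**Theorem 4.2.** *For the surrogate (2), every $P\in\mathcal P$ and every $w\in\mathcal W$,*

$$
\operatorname{Reg}_P\big(\Psi(w,P_X)\big)\le 2k\,\mathcal E_P(w)+\Big\{M^*-\max_jG(\alpha_j)\Big\}.
$$

*If $R(1)$ and $R(-1)$ have marginal densities bounded by $B$ and $\alpha_j=(j-1/2)/k$, the term in braces is at most $B/(4\gamma k^2)$.*

Placing the cutoffs at the outcome levels shows that the range of $k$ in Theorem 4.1 is exact.

**Corollary 4.1.** *A convex surrogate with $k$ scores that is Fisher consistent on $\mathcal P(\mathcal R)$ exists if and only if $k\ge N$.*

Thus a choice between two treatments requires as many scores as the description of a whole conditional outcome distribution. With a known cutoff, one score is enough for every $N$.

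### 4.3 Optimal Rate

Our main theorem puts no restriction on the outcome distributions within $[0,1]$.

**Theorem 4.3.** *For all $k\ge1$ and $0<\gamma<1$,*

$$
\frac{1-\gamma}{1024\,k^2}\ \le\ \rho_k(\gamma)\ \le\ \frac{10^4\,(1-\gamma)}{k^2}.
$$

*Moreover, the adaptive surrogate with $14K+8$ scores has floor at most $22(1-\gamma)/K^2$ on $\mathcal P$.*

A convex version of the excess value bound of QPL must therefore carry an additive term of order at least $(1-\gamma)/k^2$. A floor of $\rho\le1-\gamma$ requires, and is achieved with, a number of scores of order $\sqrt{(1-\gamma)/\rho}$. The cost vanishes as the criterion approaches the mean. It stays bounded as $\gamma\to0$, despite the factor $1/\gamma$ in (1).

## 5 Discussion and Extensions

These results show that the non-convexity in the method of QPL cannot be removed while keeping Fisher consistency and finitely many scores. They do not preclude letting the number of scores grow with the sample size. Our lower bound uses discrete outcomes, and we do not claim it under a fixed density bound. The adaptive surrogate is badly conditioned and serves only to establish sharpness. We have not optimized the constants.

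### 5.1 Two-sided Truncated Means

In their Section 6.1, QPL also propose the criterion $\gamma_1M_{\gamma_1}(d)-\gamma_2M_{\gamma_2}(d)$. Here $0<\gamma_2<\gamma_1<1$, and $M_\gamma$ denotes $M$ at level $\gamma$. The same obstruction applies.

**Proposition 5.1.** *If regret is measured by this criterion, every convex surrogate with $k$ scores has floor at least $(\gamma_1-\gamma_2)(1-\gamma_1)/(1024k^2)$ on $\mathcal P$.*

### 5.2 Least Squares Surrogates

Regression on fixed transformations of the data cannot attain the rate in Theorem 4.3. The next bound transfers the known exponent for linear approximation (Kashin, 1977; Gopalan et al., 2024) to regret.

**Proposition 5.2.** *Suppose $q=0$ and $L(a,r;u)=\|u-Y(a,r)\|_2^2$ for a bounded measurable $Y$ with values in $\mathbb R^k$. For any $\mathcal W$, $J$ and link, the floor on $\mathcal P$ is at least $(1-\gamma)/(32k^{3/2})$.*

It remains open whether the order $(1-\gamma)/k^2$ can be attained on $\mathcal P$ together with an excess value bound whose constants are polynomial in $k$.

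## Supplementary Material

### S.1 Proof of Proposition 3.1

We have $\omega/(N+1)+\sum_i\omega_i\le\omega/r_1<\gamma$ and $\omega<1-\gamma$, so $\omega_-$ and $\omega_+$ are positive. The masses sum to one.

Let $\alpha\in[0,1]$. At the $i$th value of the second group,

$$
\min_a\mu_a=\min\Big\{(\alpha-r_1)_+,\ \Big(1-\frac{r_1}{r_i}\Big)\alpha\Big\}\ \ge\ \alpha-r_1-\frac{r_1}{r_i}(\alpha-r_i)_+,
$$

with equality for $\alpha\ge r_1$. Since $\omega_ir_1/r_i=\omega/(N+1)$, summing over the three groups gives

$$
\begin{aligned}
\mathbf E\big[\min_a\mu_a(X,\alpha)\big]
&\ge\frac{\omega}{N+1}\Big\{\alpha+\sum_{i=1}^N(\alpha-r_i)_+\Big\}
+\sum_{i=1}^N\Big\{\omega_i(\alpha-r_1)-\frac{\omega(\alpha-r_i)_+}{N+1}\Big\}+\omega_-\alpha\\
&=\gamma\alpha-\gamma G_0,
\end{aligned}
$$

again with equality for $\alpha\ge r_1$. ∎

### S.2 Proof of Theorem 4.1

**Lemma S.1.** *Fix a convex surrogate. Let $P$ have finitely many atoms $z_i=(x_i,a_i,y_i)$, with masses $p_i>0$ summing to one. Write $e_i(w)=(f(x_i),\theta)$. There are vectors $g_i\in\mathbb R^{k+q}$ with the following property. If $P'$ is supported on the same atoms with masses $p_i'\in[p_i/2,3p_i/2]$, and*

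$$
\sum_i(p_i'-p_i)\langle g_i,e_i(w)\rangle=0\quad\text{for all }w\in\mathcal W,\tag{7}
$$

*then $\frac12\mathcal E_P\le\mathcal E_{P'}\le\frac32\mathcal E_P$ on $\mathcal W$.*

*Proof.* Put $e=(e_i)_i$, $C=e(\mathcal W)$ and $C_i=e_i(\mathcal W)$. Let $\phi_i$ equal $L(z_i;\cdot)$ on $C_i$ and $\infty$ elsewhere. Let $\bar J(v)=\inf\{J(w):e(w)=v\}$. These are proper convex functions on finite-dimensional spaces, and

$$
\inf O_P=\inf_v\Big\{\sum_ip_i\phi_i(v_i)+\bar J(v)\Big\}
$$

is finite. Linear maps send relative interiors onto relative interiors, so $\operatorname{ri}C\subseteq\prod_i\operatorname{ri}C_i$. The domains of the two terms thus have a common relative interior point. Under this condition Fenchel duality holds and the dual optimum is attained (Rockafellar, 1970, Theorems 6.6 and 31.1). Hence there are vectors $g_i$ such that

$$
\inf O_P=-\sum_ip_i\phi_i^*(g_i)-\bar J^*\big(-(p_ig_i)_i\big),
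$$

where $*$ denotes the convex conjugate and all terms are finite. Define

$$
B_i(w)=\phi_i(e_i(w))+\phi_i^*(g_i)-\langle g_i,e_i(w)\rangle,
$$

$$
B_0(w)=J(w)+\bar J^*\big(-(p_ig_i)_i\big)+\sum_ip_i\langle g_i,e_i(w)\rangle .
$$

These functions are nonnegative by the definition of the conjugate, and $\mathcal E_P=B_0+\sum_ip_iB_i$.

By (7), $O_{P'}$ differs from $B_0+\sum_ip_i'B_i$ by a constant. The latter function lies between $\frac12\mathcal E_P$ and $\frac32\mathcal E_P$. Its infimum is therefore zero, so it equals $\mathcal E_{P'}$. ∎

We now prove the theorem. Let $P$ be the population of Section 3.1 with $T=2q+1$. Choose a minimizing sequence $(w_n)$ of $O_P$, constant if a minimizer exists. After passing to a subsequence, all the rules $\Psi(w_n,P_X)$ agree with one rule $d$ on the finite support of $P_X$. We perturb only the treatments that $d$ does not assign.

*The perturbations.* For $y\in\mathbb R^N$, set $y_0=0$ and

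$$
D_i=\frac{y_{i+1}-y_i}{r_{i+1}-r_i}\quad(0\le i<N),\qquad D_{-1}=D_N=0,\qquad h_i(y)=D_i-D_{i-1}\quad(0\le i\le N).
$$

The function $\alpha\mapsto\sum_ih_i(y)(\alpha-r_i)_+$ vanishes at $0$ and has slope $D_i$ on $(r_i,r_{i+1})$. Therefore

$$
\sum_{i=0}^Nh_i(y)=0,\qquad\sum_{i=0}^Nh_i(y)(r_j-r_i)_+=y_j,\qquad |h_i(y)|\le\frac{4\|y\|_\infty}{\Delta}.\tag{8}
$$

Let $\eta=\Delta/\{8(N+1)\}$, and take $y^1,\dots,y^T\in[-\eta,\eta]^N$. Define $P'$ by

$$
P'\big(R=r_i\mid X=x_t,\ A=-d(x_t)\big)=\frac1{N+1}+h_i(y^t),
$$

leaving everything else as under $P$. By (8), $P'\in\mathcal P(\mathcal R)$, and each of its masses lies between $1/2$ and $3/2$ times the corresponding mass of $P$. The laws of $X$ and of $R(d)$ are unchanged. Hence $M(d)\le G_0$ under $P'$.

*A perturbation that the surrogate overlooks.* Condition (7) holds if the coefficients of $f(x_1),\dots,f(x_T)$ and $\theta$ all vanish. This amounts to $Tk+q$ homogeneous linear equations in the $TN$ variables $y^t_j$. Their solutions in $[-\eta,\eta]^{TN}$ form a nonempty symmetric polytope. At a vertex, at least

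$$
TN-Tk-q\ \ge\ T(N-k)/2
$$

coordinates equal $\pm\eta$. Replacing the vertex by its negative if necessary, at least half of these equal $-\eta$. So there is an index $j\in\{1,\dots,N\}$ such that $y_j^t=-\eta$ for at least $T(N-k)/(4N)$ values of $t$.

Use this vertex to define $P'$. By Lemma S.1, $O_P$ and $O_{P'}$ have the same minimizers and the same minimizing sequences. Since $P'_X=P_X$, the link still returns $d$ on the support.

*The regret.* The two treatments are tied at $x_t$ under $P$. By (8), passing to $P'$ changes $\min_a\mu_a(x_t,r_j)$ by $\min(0,y^t_j)$. Under $P$ we had $G(r_j)=G_0$, so under $P'$

$$
\operatorname{Reg}_{P'}(d)\ \ge\ G(r_j)-G_0\ \ge\ \frac{\omega}{\gamma}\,\eta\,\frac{N-k}{4N}.\tag{9}
$$

Substituting $\omega$ and $\eta$ gives the theorem. ∎

### S.3 Proofs of Theorem 4.2 and Corollary 4.1

Put $\bar G=\max_jG(\alpha_j)$ and

$$
E_j=\frac1\gamma\mathbf E\Big[\sum_a\frac{\theta_j+af_j(X)}2\Big\{\mu_a(X,\alpha_j)-\min_{a'}\mu_{a'}(X,\alpha_j)\Big\}\Big]\ge0 .
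$$

Then $O_P=1-\sum_j\theta_jG(\alpha_j)+\sum_jE_j$, and its infimum is $1-\bar G$. Hence

$$
\mathcal E_P=\sum_j\big[\theta_j\{\bar G-G(\alpha_j)\}+E_j\big].
$$

Let $j$ and $d=\operatorname{sign}(f_j)$ be selected by the link, so that $\theta_j\ge1/k$. The treatment $d(x)$ has weight at least $\theta_j/2$ in $E_j$, which gives $E_j\ge\frac12\theta_j\{G(\alpha_j)-M(d,\alpha_j)\}$. Therefore $\mathcal E_P\ge\{\bar G-M(d)\}/(2k)$, which is the first claim.

Under the density bound, let $(d^*,\alpha^*)$ be optimal. The density of $R(d^*)$ is at most $2B$. The derivative of $M(d^*,\cdot)$ is thus $(2B/\gamma)$-Lipschitz, and it vanishes at $\alpha^*$. Some $\alpha_j$ is within $1/(2k)$ of $\alpha^*$, so $M^*-G(\alpha_j)\le B/(4\gamma k^2)$.

In the corollary, necessity is Theorem 4.1. For sufficiency take $\alpha_j=r_j$ for $1\le j\le N$, and fix any further scores at zero. Each $M(d,\cdot)$ is linear between adjacent levels, so $M^*=\max\{G(0),\bar G\}$. If $M^*=\bar G$, Theorem 4.2 applies. Otherwise $M^*=G(0)=0$, and every rule is optimal. ∎

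### S.4 Proof of Proposition 3.2

Tensor product Bernstein polynomials in $(w_1,\dots,w_j)$ preserve monotonicity in $w_j$. By uniform continuity they converge to $V_j$ uniformly in all arguments. Adding $\delta w_j/4$ to one of high degree gives a function $U_j$ with

$$
|U_j-V_j|\le\delta/2,\qquad \partial_jU_j\ge\delta/4 .
$$

Let $L_j=\int_0^{w_j}U_j(a,r;w_1,\dots,w_{j-1},s)\,ds$. This is a polynomial in $w$ whose coefficients are bounded in $(a,r)$. By Young's inequality there is a constant $C$ such that, on the cube and for every vector $z$,

$$
|\partial_iL_j|\le C,\qquad z^\top\nabla^2L_j\,z\ge\frac\delta8z_j^2-C\sum_{i<j}z_i^2 .
$$

Choose $\lambda\in(0,1)$ with $C\lambda/(1-\lambda)\le\delta/16$. On the cube, let $L=\sum_j\lambda^jL_j$ plus a constant that makes it nonnegative. Set $L=\infty$ elsewhere. Then

$$
z^\top\nabla^2L\,z\ge\frac{\delta}{16}\sum_j\lambda^jz_j^2,\qquad |\lambda^{-j}\partial_jL-V_j|\le\delta.\tag{10}
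$$

So $O_P$ is continuous and strongly convex on a closed convex subset of $L^2(P_X)^k\times\mathbb R^q$. It has a unique minimizer there, to which every minimizing sequence converges.

By first-order optimality, the mean of $\partial_jL$, taken conditionally on $X$ for a score, is nonpositive where $w_j^*>0$ and nonnegative where $w_j^*<1$. Together with (10), this gives (3). ∎

### S.5 Proof of Theorem 4.3

For the lower bound, apply Theorem 4.1 with $N=2k$ and $r_i=\frac12+\frac{i-1}{4k-2}$ for $1\le i\le2k$. The floor is at least $(1-\gamma)/\{256(4k^2-1)\}$.

We turn to the adaptive surrogate. All coordinates are evaluated at $w^*$ unless stated otherwise, and statements about $x$ hold almost surely.

*Reduction.* Substitute $\alpha=t$ if $\gamma\le1/2$ and $\alpha=1-t$ otherwise. In both cases $\gamma M(d,\alpha)$ equals $\sigma t-\mathbf E[\xi_0(R(d),t)]$ plus a constant. Let $t^*$ minimize $\mathbf E[m(X,t)]-\sigma t$ over $[0,1]$, with minimum $\Lambda$. Since $0\le\xi_0-\xi\le\sigma\varepsilon$, every $d$ and every $t\in[0,1]$ satisfy

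$$
\gamma\operatorname{Reg}_P(d)\le\mathbf E[c_{d(X)}(X,t)]-\sigma t-\Lambda+\sigma\varepsilon.\tag{11}
$$

*The scale.* The function $\Gamma(t)=\mathbf E[m(X,t)-m(X,0)]$ is nondecreasing. Comparing $t^*$ with $0$ gives $\Gamma(t^*)\le\sigma$. In Step 1 we have $\tau_i\le1-2^{-i}$ and

$$
|\theta_i-\Gamma(\tau_{i-1}+2^{-i})|\le3\delta\le\sigma .
$$

We claim that

$$
\Gamma(\tau_i)\le4\sigma,\qquad t^*\le\tau_i+2^{-i}.\tag{12}
$$

Both hold for $i=0$. Suppose they hold for $i-1$.

For the first inequality, if $\chi(\theta_i)=0$ then $\tau_i=\tau_{i-1}$. Otherwise $\theta_i<3\sigma$, so $\Gamma(\tau_i)\le\Gamma(\tau_{i-1}+2^{-i})\le4\sigma$.

For the second, if $\chi(\theta_i)=1$ then $\tau_i+2^{-i}=\tau_{i-1}+2^{-(i-1)}$. Otherwise $\theta_i>2\sigma$, so $\Gamma(\tau_{i-1}+2^{-i})>\sigma\ge\Gamma(t^*)$. This gives $t^*<\tau_{i-1}+2^{-i}\le\tau_i+2^{-i}$, which proves (12).

Put $t_0=\min(t^*,\tau_K)$. As $2^{-K}\le\varepsilon$ and $2\delta\le\sigma$, we obtain

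$$
t_0\ge t^*-\varepsilon,\qquad m(x,t_0)-m(x,0)\le b(x),\qquad \mathbf E[b(X)]\le6\sigma.\tag{13}
$$

*The knots.* Fix $x$ and a treatment $a$ with $c_a(x,t_0)=m(x,t_0)$. Write $c=c_a(x,\cdot)$ and $b=b(x)$, and define

$$
\ell(s)=s+\frac{c(s)-c(0)}b,\qquad \kappa(s)=\frac{c'(s)}{b+c'(s)} .
$$

Both functions are nonnegative and nondecreasing. Also $\kappa<1$, and $\ell(t_0)\le2$ by (13). The conditional means of (4) and (5) are $\ell(s)-j/K$ and $\{1+c'(s)/b\}\{\kappa(s)-j/K\}$. By (3), the $j$th knot $s_j$ of the family (4) satisfies

$$
\ell(s_j)\le j/K+\delta\ \text{ if }s_j>0,\qquad \ell(s_j)\ge j/K-\delta\ \text{ if }s_j<1.\tag{14}
$$

The same holds for the family (5) with $\kappa$ in place of $\ell$.

Suppose $t_0$ is not a knot, and let $s<t_0<s'$ be the adjacent knots of treatment $a$. We claim that

$$
\ell(s')-\ell(s)\le2/K,\qquad \kappa(s')-\kappa(s)\le2/K.\tag{15}
$$

If the first inequality fails, let $j$ be the least integer with $j/K>\ell(s)+\delta$. Since $2\delta\le1/K$ and $\ell(s)\le2$, we have $1\le j\le2K+1$ and $j/K<\ell(s')-\delta$. Then (14) rules out both $s_j\le s$ and $s_j\ge s'$, which contradicts adjacency. The argument for $\kappa$ is the same, with $\kappa<1$ ensuring $j\le K-1$.

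*The interpolation error.* As a function of $\ell$, the function $c/b$ is convex with derivative $\kappa$. Choose $\beta\in[0,1]$ with $(1-\beta)\ell(s)+\beta\ell(s')=\ell(t_0)$, and put

$$
e=\frac{(1-\beta)c(s)+\beta c(s')-c(t_0)}{b}.
$$

Convexity and (15) give

$$
0\le e\le\beta(1-\beta)\{\ell(s')-\ell(s)\}\{\kappa(s')-\kappa(s)\}\le\varepsilon .
$$

By the definition of $\ell$, we also have $(1-\beta)s+\beta s'=t_0-e$. Thus some convex combination of knots has mean location at least $(t_0-\varepsilon)_+$ and mean value of $c$ at most $c(t_0)+b\varepsilon$. This is trivially true as well when $t_0$ is a knot.

Let $t_1$ be the largest multiple of $\varepsilon$ not exceeding $(t_0-\varepsilon)_+$. It does not depend on $x$, and $t_1\ge t^*-3\varepsilon$. Using the above combination in (6), and $t_0\le t^*$, we get

$$
\min_a\hat c_a(x,t_1)\le m(x,t^*)+b(x)\varepsilon+\delta .
$$

With (13), it follows that

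$$
\mathbf E\big[\min_a\hat c_a(X,t_1)\big]-\sigma t_1\le\Lambda+9\sigma\varepsilon+\delta.\tag{16}
$$

In the other direction, each $c_a(x,\cdot)$ is convex, nondecreasing and $1$-Lipschitz. Jensen's inequality in (6) therefore gives, for both treatments and all $t\in[0,1]$,

$$
c_a(x,t)\le\hat c_a(x,t)+\delta.\tag{17}
$$

*Conclusion.* Let $(\hat t_n,d_n)$ be the output of the link along a minimizing sequence. The sequence converges to $w^*$ in $L^2(P_X)$, and (6) is Lipschitz in the scores. By (17), Step 4 and (16),

$$
\begin{aligned}
\mathbf E[c_{d_n(X)}(X,\hat t_n)]-\sigma\hat t_n
&\le\mathbf E\big[\min_a\hat c_a(X,\hat t_n)\big]-\sigma\hat t_n+\delta+o(1)\\
&\le\mathbf E\big[\min_a\hat c_a(X,t_1)\big]-\sigma t_1+3\delta+o(1)\\
&\le\Lambda+10\sigma\varepsilon+o(1).
\end{aligned}
$$

By (11), the floor is at most $11\sigma\varepsilon/\gamma\le22(1-\gamma)/K^2$.

For $k\ge64$, take $K=\lfloor(k-8)/14\rfloor\ge\max(4,k/21)$ and fix unused scores at zero. This gives the constant $22\cdot21^2<10^4$.

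For $k<64$, use (2) with the single cutoff $1$. The slope of $M(d,\cdot)$ is at least $1-1/\gamma$, so $M^*-G(1)\le(1-\gamma)/\gamma$. Regret never exceeds one, so by Theorem 4.2 the floor is at most $2(1-\gamma)$. Since $2\cdot63^2<10^4$, the proof is complete. ∎

### S.6 Proofs of Propositions 5.1 and 5.2

For Proposition 5.1, repeat Sections S.1 and S.2 with $\gamma=\gamma_1$, the levels of Section S.5, and the smaller mass $\omega=(\gamma_1-\gamma_2)(1-\gamma_1)r_1$. Now $\omega_-\ge\gamma_1-\omega/r_1>\gamma_2$. Every rule therefore has $M_{\gamma_2}(d)=0$ under $P'$. Multiplying (9) by $\gamma_1$ gives the claim.

For Proposition 5.2, take $N=4k$, $r_i=i/N$ and the map $h$ in (8). The vectors $y$ satisfying $\sum_ih_i(y)Y(a,r_i)=0$ for both treatments form a subspace of $\mathbb R^N$ of dimension at least $N/2$. Its orthogonal projection matrix has a diagonal entry of at least $1/2$, say the $j$th. Let $y$ be the $j$th column. Then $y_j\ge1/2$, $\|y\|_2\le1$ and

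$$
\|h(y)\|_1\le4N\|y\|_1\le4N^{3/2}.
$$

Normalize the positive and negative parts of $h(y)$ to probability distributions $Q_+$ and $Q_-$ on the levels. They give the same mean to $Y(a,\cdot)$ for both $a$, whereas

$$
\int(r_j-r)_+\,d(Q_+-Q_-)(r)=\frac{2y_j}{\|h(y)\|_1}\ge\frac1{32k^{3/2}}.
$$

Consider two covariate values. The first has mass $\sigma$, and there the two treatments have outcome laws $Q_+$ and $Q_-$, in either order. At the second the outcome is always $r_j$. Then $r_j$ is a $\gamma$-quantile of $R(d)$ for every $d$. The wrong choice at the first value thus costs at least

$$
\frac{\sigma}{32\gamma k^{3/2}}\ge\frac{1-\gamma}{32k^{3/2}} .
$$

The two orders give the same $P_X$ and the same $\mathbf E[Y\mid X]$, so their objectives differ by a constant. Along a common minimizing sequence, the link makes the wrong choice infinitely often for at least one of them. ∎

## References

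Attouch, H. (1996). Viscosity solutions of minimization problems. *SIAM Journal on Optimization*, 6, 769–806.

Balas, E. (1985). Disjunctive programming and a hierarchy of relaxations for discrete optimization problems. *SIAM Journal on Algebraic and Discrete Methods*, 6, 466–486.

Cui, Y., Liu, J., Shen, T., Qi, Z. and Chen, X. (2024). Learning robust treatment rules for censored data. arXiv:2408.09155.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10, 227–236.

Fan, Y., Qi, Y. and Xu, G. (2025). Policy learning with $\alpha$-expected welfare. arXiv:2505.00256.

Fang, Z., Chen, G. and Liu, Y. (2026). Distribution-first framework for learning risk-sensitive individualized treatment rules. arXiv:2611.16274.

Finocchiaro, J., Frongillo, R. and Waggoner, B. (2021). Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218.

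Gopalan, P., Okoroafor, P., Raghavendra, P., Shetty, A. and Singhal, M. (2024). Omnipredictors for regression and the approximate rank of convex functions. arXiv:2401.14645.

Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Mathematics of the USSR-Izvestiya*, 11, 317–333.

Laha, N., Chapagain, N., Cicherski, V. and Sonabend-W, A. (2025). On Fisher consistency of surrogate losses for optimal dynamic treatment regimes with multiple categorical treatments per stage. arXiv:2505.17285.

Qi, Z., Cui, Y., Liu, Y. and Pang, J.-S. (2019). Estimation of individualized decision rules based on an optimized covariate-dependent equivalent of random outcomes. *SIAM Journal on Optimization*, 29, 2337–2362.

Qi, Z., Pang, J.-S. and Liu, Y. (2023). On robustness of individualized decision rules. *Journal of the American Statistical Association*, 118, 2143–2157. arXiv:1903.04367.

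Ramaswamy, H. G. and Agarwal, S. (2016). Convex calibration dimension for multiclass loss matrices. *Journal of Machine Learning Research*, 17. arXiv:1408.2764.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. *Journal of Risk*, 2, 21–42.

Struminsky, K., Lacoste-Julien, S. and Osokin, A. (2018). Quantifying learning guarantees for convex but inconsistent surrogates. arXiv:1810.11544.

Zhang, M. (2026). Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549.

Zhao, Y., Zeng, D., Rush, A. J. and Kosorok, M. R. (2012). Estimating individualized treatment rules using outcome weighted learning. *Journal of the American Statistical Association*, 107, 1106–1118.
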